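# How Long Dying ReLU Units Take to Recover: Analysis of Single-Unit Error Backpropagation with Uncentered Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A rectified linear unit (ReLU) adapts only while its output is positive. Douglas and Yu analyzed such a unit near its solution by letting the linear target $d$ gate the updates instead. We determine how long the original algorithm takes from a standard random initialization. The inputs are $L$-dimensional Gaussian vectors with identity covariance and a mean of squared length proportional to $L$. The target has fixed mean, variance and offset, and the step size is $\kappa/L$ with $\kappa$ in an explicit stable range. The target-gated model reaches a fixed accuracy in $O(L)$ iterations. The original unit first falls almost silent, and needs $\exp\Theta(\log^2L)$, $\exp\Theta(\sqrt L)$ or $\exp\Theta(L)$ iterations according as $\Pr[d>0]$ is above, equal to or below $1/2$. We find the exact leading constants in the first and last cases. The upper bound in the last case requires a target offset above $-2$ standard deviations. Centering the inputs restores $O(L)$ convergence whenever $\Pr[d>0]\ge1/4$.

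## 1. Introduction

A ReLU with weight vector $\mathbf w$ and bias $b$ computes $f(y)=\max(0,y)$, where $y=\mathbf w^T\mathbf x+b$. Error backpropagation for a single unit with target $d$ takes the form

$$\mathbf w_{new}=\mathbf w+\eta(d-y)u(y)\mathbf x,\qquad b_{new}=b+\eta(d-y)u(y),\tag{1}$$

where $u$ is the unit step function. A unit for which $\Pr[y>0]$ has become tiny is rarely updated and is said to be dying.

Douglas and Yu [1] studied (1) with independent inputs drawn from the model

$$\mathbf x\sim\mathcal N(\boldsymbol\mu,\mathbf I_L),\qquad d=\mathbf a^T\mathbf x+c.\tag{2}$$

Near the solution they replaced $u(y)$ by $u(d)$. In this *target-gated* model, all but three modes of the mean weights decay at the rate $\eta\Pr[d>0]$, and $\boldsymbol\mu$ affects only the other three. Two of their observations lie outside this analysis. The simulated unit (1) starts more slowly than the model when $\Pr[d>0]$ is small, and in some layers of their networks $\Pr[y>0]$ drops and later rises again. We therefore ask how far $\Pr[y>0]$ falls when (1) starts from ordinary initial weights, and how long the unit takes to recover.

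Earlier theory suggests a modest delay. For centered Gaussian inputs and a bias-free rectified target, gradient methods learn with a number of samples nearly linear in $L$ [2, 3]. For linear units, an input mean creates one eigenvalue of order $L$, which has only a polynomial cost [4]. With a bias, gradient methods can fail on targets that are very rarely positive [5, 6], but they converge from small random weights for moderate rectified targets under regularity conditions [5]. Recent work ties the input mean to a downward drift of $y$, through one-step calculations and experiments [7, 8]. Norton [9] finds experimentally that a large input mean leaves more units dead, and reports an argument of Simon, Adams and Zou that initially dead units then recover slowly. To our knowledge, no recovery time has been derived.

This paper derives it for large $L$, when $\|\boldsymbol\mu\|^2$ is proportional to $L$. That is the scaling of inputs produced by a previous ReLU layer. Under the assumptions of Section 2, we obtain the following:

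1. If $\Pr[d>0]>1/2$, gradient noise alone makes the convergence time superpolynomial, of order $\exp\Theta(\log^2L)$.
2. If $\Pr[d>0]=1/2$, the time is $\exp\Theta(\sqrt L)$.
3. If $\Pr[d>0]<1/2$, the time is at least exponential in $L$. For $c>-2\|\mathbf a\|$ we find the exponent, which depends on neither the step-size constant nor the scale of the initial weights.

The mechanism is a form of the hot stove effect of Denrell and March [10], in which a learner stops sampling what it underestimates. The constant in the first case comes from the classical law for the largest excursion of a random walk with negative drift [11]. We also use the standard energy relation for least-mean-square (LMS) filters [12].

## 2. Convergence Times

Let $M=\|\boldsymbol\mu\|$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. We let $L\to\infty$ under three assumptions.

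**A1.** $\|\mathbf a\|=1$, and both $c$ and $m=E\{d\}=\mathbf a^T\boldsymbol\mu+c$ are fixed. Thus $\Pr[d>0]=\Phi(m)$.

**A2.** $\eta L=\kappa$ and $\eta M^2=\gamma$ are fixed and positive, with $\gamma<1$ and $\kappa+\gamma<2$. The last condition is the usual LMS bound $\eta E\{\|\mathbf x\|^2\}<2$.

**A3.** $b_0=0$, $\|\mathbf w_0\|\to s>0$, $\boldsymbol\mu^T\mathbf w_0$ is bounded, and $M\mathbf a^T\mathbf w_0/\|\mathbf w_0\|\to q_0\in\mathbb R$.

Fix $\delta\in(0,1)$. Let $T$ be the first iteration at which the current weights have mean-square error $J=E_{\mathbf x}\{(d-y)^2\}\le\delta$. Let $P_{\min}$ be the smallest value of $\Pr[y>0]$ before that iteration. For $m<0$, let $H\in(0,1]$ be the supremum of $h(\tau)$ over $\tau\ge0$, where

$$\dot h=-(1-h^2)\varepsilon,\qquad \dot q=1+\varepsilon(\varepsilon-c),\qquad \varepsilon=m+qh,\tag{3}$$

with $h(0)=0$ and $q(0)=q_0$. We write $O_P$ for bounds in probability, and w.h.p. for "with probability tending to one."

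**Theorem 1.** *Under A1–A3, algorithm (1) behaves as follows.*

*(i) If $m>0$, then $\log T/\log^2L\to\gamma^2/(8m^2s^2)$ in probability.*

*(ii) If $m=0$, then $\log T/M$ and its reciprocal are $O_P(1)$.*

*(iii) If $m<0$, then $\log T/M^2\ge H^2/2-\zeta$ w.h.p. for every $\zeta>0$. If also $c>-2$, then $\log T/M^2\to H^2/2$ in probability.*

*Except possibly when $m<0$ and $c\le-2$, the same laws hold for $\log(1/P_{\min})$, and only $O_P(L)$ of the $T$ iterations change the weights.*

He initialization [13] takes $b_0=0$ and $\mathbf w_0\sim\mathcal N(\mathbf 0,s^2\mathbf I/L)$ with $s^2=2$. For any $s>0$, the quantities in A3 then converge jointly in distribution, with $q_0\sim\mathcal N(0,\gamma/\kappa)$. By Skorokhod's representation and conditioning on $\mathbf w_0$, parts (i) and (ii) hold unchanged, and the limit in (iii) holds in distribution.

The delay comes from the combination of the unit's own gate and the input mean.

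**Theorem 2.** *Assume A1–A3.*

*(i) The target-gated model has $E\{T\}=O(L)$.*

*(ii) If $\Pr[d>0]\ge1/4$ and algorithm (1) is given $\mathbf x-\boldsymbol\mu$ in place of $\mathbf x$, with the same target, step size and initial weights, then $T=O_P(L)$.*

For $1/4\le\Pr[d>0]<1/2$, centering therefore turns an exponential convergence time into a linear one, however small the fixed ratio $M^2/L$ is.

## 3. Statistical Analysis

We first describe a single update. We then show that a small positive overlap with the target is enough for recovery. Finally, we find how deep the unit sinks in each of the three cases.

Write $z^+=\max(z,0)$. The letters $C$ and $k$ denote positive constants that depend only on $\delta$ and the parameters in A1–A3. A small constant $\theta_*$ is fixed in Lemma 3, and $C_*$ and $k_*$ may also depend on it. A constant $\omega_*$ is then chosen so that each product $C_*\omega_*$ below is as small as needed. Throughout, $L$ is large.

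**The sequence of updates.** Let $n$ count only the iterations with $y>0$, and call the weights after $n$ such updates *state $n$*. Define

$$\sigma=\|\mathbf w\|,\quad r=\mathbf a^T\mathbf w,\quad \rho=r/\sigma,\quad B=b+\boldsymbol\mu^T\mathbf w,\quad D=(-B)^+,\quad t=-B/\sigma,$$

and $V=\|\mathbf w-\mathbf a\|^2+(b-c)^2$. Then $\Pr[y>0]=\Phi(-t)$ and

$$J=1-\rho^2+(\rho-\sigma)^2+(m-B)^2.\tag{4}$$

Let $N$ be the first $n$ with $J\le\delta$, and let $t^*=\sup_{n<N}t_n$, so that $P_{\min}=\Phi(-t^*)$. By (4), $N$ has not been reached as long as $\rho=o(1)$.

Given the sequence of states, the numbers of iterations spent in them are independent geometric variables with means $1/\Phi(-t_n)$. Considering the deepest state, and applying Markov's inequality to the sum, gives w.h.p.

$$\frac1{LP_{\min}}\le T\le\frac{LN}{P_{\min}}.\tag{5}$$

Since $-\log\Phi(-t)\sim t^2/2$ as $t\to\infty$, it suffices to find $t^*$ and to bound $N$.

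The input at an update is $\mathbf x=\boldsymbol\mu+\mathbf z$, with $\mathbf z=Z\mathbf w/\sigma+\mathbf z_\perp$. Here $Z$ is a standard normal variable conditioned on $Z>t$, and $\mathbf z_\perp$ is an independent standard normal vector orthogonal to $\mathbf w$. Put

$$\nu=\mathbf a^T\mathbf z_\perp=\sqrt{1-\rho^2}\,g_n,\qquad v=\mathbf a^T\mathbf z=\rho Z+\nu,$$

where the $g_n$ are i.i.d. standard normal. Then $d=m+v$, and the output and the error $e=d-y$ are

$$y=B^++\sigma(Z-t^+),\qquad e=m+\rho t^+-B^++\nu+(\rho-\sigma)(Z-t^+).\tag{6}$$

One-step expectations below are conditional on the current state. The truncated normal law satisfies

$$\begin{gathered}\Pr[|Z-t^+|>\lambda]\le2\exp(-t^+\lambda-\lambda^2/2),\\ 0<E\{Z\}=\frac{\phi(t)}{\Phi(-t)}\le1+t^+,\qquad E\{Z^2\}=1+tE\{Z\}\ge1-2\phi(1)>\tfrac12.\end{gathered}\tag{7}$$

In particular, $E\{v^2\}>1/2$. From (1), the exact increments are

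$$\begin{gathered}\Delta b=\eta e,\qquad \Delta r=\eta e(e+y-c),\qquad \Delta\sigma^2=2\eta e(y-b)+\eta^2e^2\|\mathbf x\|^2,\\ \Delta V=-\eta e^2\big(2-\eta(1+\|\mathbf x\|^2)\big),\qquad \Delta B=\gamma_ne,\end{gathered}\tag{8}$$

where $\gamma_n=\eta(1+M^2+\boldsymbol\mu^T\mathbf z)$. Thus $B$ typically moves by order one in an update, while $r$ and $\sigma$ move by order $1/L$. We approximate $\gamma_n$ by the following function of the state:

$$\bar\gamma_n=\gamma+\eta t^+\boldsymbol\mu^T\mathbf w/\sigma=\gamma-\eta D(D+b)/\sigma^2.\tag{9}$$

**Good updates and regular states.** Let $\xi=1+|\nu|+|Z-t^+|$, $\ell=C_0\sqrt{\log L}$ and $\bar n=L\log L$. Call an update *good* if

$$\xi\le\ell,\qquad t^+(Z-t)\le\ell^2,\qquad |\boldsymbol\mu^T\mathbf z_\perp|\le M\ell,\qquad \|\mathbf z_\perp\|^2\le L+\ell\sqrt L.$$

For large $C_0$, an update from any state is good with probability at least $1-L^{-2}$. Also $E\{\exp(\xi^2/C)\}\le2$ by (7). Hence the following event $\mathcal G$ holds w.h.p.: the first $\bar n$ updates are good, and $\sum_{j<n}\xi_j^2\le C(n+\log L)$ for all $n$. Pathwise statements below are made on $\mathcal G$.

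The component of $\mathbf x$ along $\mathbf w$ is $(y-b)/\sigma$, so a good update has

$$|\gamma_n-\bar\gamma_n|\le C\ell/M,\qquad \eta\|\mathbf x\|^2\le\eta(y-b)^2/\sigma^2+\kappa+\gamma+o(1).\tag{10}$$

Call a state *regular* if

$$V\le(s+2)^2+(|c|+1)^2,\qquad \sigma\ge\theta_*/2,\qquad |B|\le\omega_*M.$$

The first condition gives $\sigma+|b|\le C$.

Consider a good update from a regular state. By (9) and (10), both $\gamma_n$ and $\bar\gamma_n$ lie in $[\gamma/2,1]$. Also $\eta(1+\|\mathbf x\|^2)\le1+(\kappa+\gamma)/2<2$, so $V$ does not increase. Equations (6) and (8) give

$$|\Delta b|+|\Delta r|+|\Delta\sigma^2|\le C\eta(1+e^2+y^2),\tag{11}$$

$$B_{new}=\begin{cases}(1-\gamma_n)B+O(\xi),&B>0,\\(1-\gamma_n\rho/\sigma)B+O(\xi),&B\le0.\end{cases}\tag{12}$$

It follows that

$$B_{new}^+\le(1-\gamma/2)B^++C_*D+C\xi,\tag{13}$$

$$D_{new}\le D+C\xi\quad\text{if }\rho t^+\ge-1.\tag{14}$$

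The term $C_*D$ in (13) is absent when $\rho\le\sigma$. So if states $0,\dots,n-1$ are regular with $\rho\le\sigma$, and $n\le\bar n$, summing the geometric recursion gives

$$B_n^+\le B_0^++C\ell,\qquad \sum_{j<n}y_j^2\le C\big(n+\log L+(B_0^+)^2\big).\tag{15}$$

When $B\le0$, (6) and (10) also give the sharper bound

$$-B_{new}\le D-\gamma_n(m+\rho t)+W,\qquad W=-\bar\gamma_n\nu+C(Z-t)+C\ell^2/M.\tag{16}$$

**Mean behavior of one update.** The drift of the overlap $r$ is easier to bound after a small correction. Define $R=r+(c-m^+)B/M^2$.

**Lemma 1.** *There is $k_1>0$, depending only on $m$, such that every regular state satisfies:*

*(a) If $J>\delta$, then $E\{e^2\}\ge k$ and $E\{\Delta V\}\le-k\eta E\{e^2\}$.*

*(b) If $r\le k_1$ and $m^+\rho(1+t^+)\ge-1/4$, then $E\{\Delta R\}\ge k_1\eta$.*

*(c) $\operatorname{Var}(\Delta R)\le C\eta^2(1+E\{e^2\})$.*

*Proof.* (a) We have

$$E\{e^2\}=1-\rho^2+(\rho-\sigma)^2\operatorname{Var}Z+\big(m-B+(\rho-\sigma)E\{Z\}\big)^2.$$

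Fix a large $t_0$. For $t\le t_0$, $\operatorname{Var}Z$ is bounded below and $E\{Z\}$ is bounded, so (4) gives $E\{e^2\}\ge kJ$. For $t>t_0$, either $1-\rho^2\ge1/2$, or (6) gives $|E\{e\}|\ge t_0/\sqrt2-C\ge1$. This proves the first claim.

Good updates have $\Delta V\le-k\eta e^2$. The variables $e-E\{e\}$ and $\eta\|\mathbf x\|^2$ have bounded moments of every order. By Hölder's inequality, the other updates change the estimate by $o(\eta)(1+E\{e^2\})$, which proves the second claim.

(b) By (8), $\Delta R=\eta eU$, where

$$U=d-m^++(c-m^+)(1+\boldsymbol\mu^T\mathbf z)/M^2.$$

By (7), $E\{yv\}=\rho\sigma E\{(Z-t)Z\}=r$. Since $y>0$,

$$E\{e(d-m^+)\}\ge E\{d(d-m^+)\}-r.$$

If $m\ge0$, the expectation on the right is $E\{v^2\}+m\rho E\{Z\}\ge E\{v^2\}-1/4$. If $m<0$, it is $E\{d^2\}$, which is at least $E\{v^2\}/2-m^2$. It is also bounded away from zero, by splitting at $t_0$ as in (a). In both cases it is at least $3k_1(1+E\{v^2\})$ for some $k_1>0$.

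By the Cauchy–Schwarz inequality, the last term of $U$ changes $E\{eU\}$ by at most

$$C\big(1+E\{v^2\}^{1/2}+B^+\big)\frac{1+t^+}M\le(C_*\omega_*+o(1))(1+E\{v^2\}),$$

where we used $B^+t^+=0$. Hence $E\{eU\}\ge2k_1-r\ge k_1$.

(c) Both $e$ and $U$ have bounded fourth central moments, and $|E\{U\}|\le C+|E\{e\}|$ by (6). Expanding the product about the means gives the bound. ∎

**Excursions and recovery.** The next lemma limits how far noise can push the unit down against a positive mean error.

**Lemma 2.** *Fix $\varepsilon_0,\zeta>0$. The following holds w.h.p. for all $i<j\le\bar n$. If states $i,\dots,j-1$ are regular with $D\ge\ell$ and $m+\rho t\ge\varepsilon_0$, then*

$$D_j\le D_i+(1+\zeta)\frac{\gamma\log L}{2\varepsilon_0}.$$

*Proof.* In such a state, $\bar\gamma_n\le\gamma$ by (9). By (16), a good update raises $-B$ by at most $X_n=W-\bar\gamma_n\varepsilon_0+C\varepsilon_0\ell/M$. Set $X_n=0$ in all other states, and let $\alpha=2\varepsilon_0/(\gamma(1+\zeta/2))$. The variables $Z$ and $\nu$ are independent and $t\ge k\ell$, so (7) gives

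$$E\{\exp(\alpha X_n)\}\le(1+o(1))\exp\big(-\alpha\bar\gamma_n(\varepsilon_0-\alpha\gamma/2)\big)\le1.$$

For each $i$, the process $\exp(\alpha\sum_{i\le n<j}X_n)$ is therefore a supermartingale in $j$. The sum ever exceeds the stated amount with probability at most $L^{-(1+\zeta)/(1+\zeta/2)}$. A union bound over $i\le\bar n$ completes the proof. ∎

**Lemma 3.** *There is $\omega_1>0$ with the following property. In place of A3, suppose that $\sigma_0\to s$, $|b_0|\le1$, $B_0\le\ell^2$, $0<r_0\to0$, and*

$$Q:=D_0+1/r_0+\log L\le\omega_1M.$$

*Then there is an event $\mathcal E$ of probability at least $1-C(Q/M)^2-o(1)$, with $E\{N1_{\mathcal E}\}\le CL$, on which $N<\bar n/2$ and the following hold for all $i\le n\le N$:*

*(a) State $n$ is regular and $|B_n|\le C_*Q$.*

*(b) $r_n\ge\min\{r_i+k_1\eta(n-i),\,2\theta_*\}-r_0/2$.*

*(c) If $r_0,\dots,r_n\le\theta_*$, then $|\sigma_n^2-s^2|\le Cr_n+o(1)$.*

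*Proof.* Take $\theta_*\le k_1/4$ and $\omega_1\le1$. Let $n_e$ be the first $n$ at which the state is not regular, $r_n\le0$, $n=N$, or $n\ge\bar n/2$. Since $V\ge0$, Lemma 1(a) gives

$$E\Big\{\sum_{n<n_e}(1+e_n^2)\Big\}\le CL.$$

Hence $n_e<\bar n/2$ w.h.p. By Lemma 1(c), the martingale part of $R$ stopped at $n_e$ has variance at most $C\eta$. By Doob's inequality, it stays within $r_0/8$ of zero except with probability $C\eta/r_0^2\le C(Q/M)^2$. Let $\mathcal E$ be the intersection of these two events with $\mathcal G$. We prove (a)–(c) for $n\le n_e$, which forces $n_e=N$.

*Part (b).* By (12), $|B_n|\le C_*\omega_*M+C\ell$ up to and including $n_e$. Therefore $|R_n-r_n|\le1/(8M)\le r_0/8$. If $r_i,\dots,r_{n-1}\le k_1$, Lemma 1(b) gives

$$r_n\ge r_i+k_1\eta(n-i)-r_0/2.$$

Otherwise, let $j<n$ be the last index with $r_j>k_1$. By (11), $|\Delta r|\le C_*\omega_*^2+o(1)\le2\theta_*$, so $r_{j+1}\ge2\theta_*$. Applying the same inequality from index $j+1$ proves (b). In particular, $r_n\ge r_0/2$.

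*Part (c).* We use induction on $n$, assuming $\sigma_j^2\ge s^2/2$ for $j<n$. If $\theta_*\le s^2/2$, then $\rho_j\le\sigma_j$ and (15) applies. Since $r_n\le\theta_*$, part (b) gives $\eta n\le r_n/k_1$. By (8), $2\Delta r\ge\eta e^2-\eta(y-c)^2$, so

$$\eta\sum_{j<n}e_j^2\le2r_n+\eta\sum_{j<n}(y_j-c)^2\le Cr_n+o(1).$$

Summing (11) proves (c), with a constant $C$ that does not depend on $\theta_*$. We now fix

$$\theta_*=\min\{k_1/4,\ s,\ s^2/2,\ s^2/(4C)\}.$$

Then $\sigma_n^2\ge s^2/2$, which closes the induction.

*Part (a).* Until $r$ exceeds $\theta_*$, we have $\sigma_n\ge s/\sqrt2\ge\theta_*/2$. Afterwards, (b) gives $\sigma_n\ge r_n\ge\theta_*/2$. The bound on $V$ persists because $V$ does not increase.

Since $r\ge r_0/2$, we have $m+\rho t=m+rD/\sigma^2\ge1$ whenever $D\ge C/r_0+\ell$. By (14), an excursion above this level starts either at $n=0$ or within $C\ell$ of the level. Lemma 2 therefore gives $D_n\le CQ$, and (13) gives $B_n^+\le C_*Q$. Choosing $\omega_1\le\omega_*/C_*$ proves (a). ∎

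By the Markov property, Lemma 3 can be applied from any later state that meets its hypotheses. We now show that such a state is reached after $O(M)$ updates.

**The first updates when $m\ge0$.** Consider a regular state with $D\le L^{1/3}$. Set $\beta=(1-\gamma\rho/(2\sigma))^+$ if $\rho\ge0$, and $\beta=1+|\rho|/\sigma$ otherwise. If $B\le0$, a good update has $D_{new}\le|\beta D+W|$ by (16), and (7) gives $E\{W\}\le C/(1+D)$ and $E\{W^6\}\le C$. If $B>0$, a good update has $D_{new}\le C\xi$. In either case,

$$E\{D_{new}^61_{\rm good}\}\le\beta^6D^6+C_*(1+D^4).\tag{17}$$

When we use (17), the process under consideration is set to zero at the first update that is not good.

Fix a large $A$ and let $n_1=\lfloor AM\rfloor$. Stop at $n_1$, or earlier if regularity fails, $B>\ell^2$, $|r|>C_2A/M$, or $D>L^{1/3}$. Before stopping, $|\rho|(1+t^+)=o(1)$, and so $|d|\le C\xi$. Equations (11) and (15) then give, up to and including the stopping index,

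$$B_n^+\le C\ell,\qquad |b_n|+|r_n|+|\sigma_n^2-\sigma_0^2|\le CA/M.\tag{18}$$

Here $C$ does not depend on $C_2$. Taking $C_2>C$, only $D$ can cause an early stop.

Let $F=D^6+M^3$. Since $1+D^4\le2F/M$, (17) shows that the mean of $F$ grows by a factor of at most $1+C_*A/M$ per update. The maximal inequality for supermartingales gives $\max F=O_P(M^3)$. Hence w.h.p. there is no early stop, and

$$\max_{n\le n_1}D_n=O_P(\sqrt M).\tag{19}$$

Lemma 1(b) applies throughout these updates. The martingale part of $R$ has variance at most $C\eta^2\ell^4n_1=o(M^{-2})$, and $R-r=o(1/M)$. So w.h.p., for $A$ large,

$$Mr_{n_1}\ge sq_0+k_1\gamma A-o(1)\ge kA.$$

Lemma 3 now applies from state $n_1$, with $Q/M\le C/A+o(1)$. Its conclusions fail with probability at most $C/A^2+o(1)$. Since $A$ is arbitrary, we may assume them in proving (i) and (ii). In particular, $N=O_P(L)$.

Both lower bounds rest on the fact that a positive $y$ can only push $B$ down. For a good update from a regular state with $D\le\sqrt M$ and $|\rho|\le1/2$, the inequality $e\le d$ together with (9) and (10) gives

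$$\Delta B\le\gamma(m+g_n)+C_*\big(|\rho|(D+\ell)+\ell^2/M\big).\tag{20}$$

**Proof of Theorem 1(i).** All states up to $N$ are regular and have $\rho t^+\ge-o(1)$. Apply (14) and Lemma 2, with $\varepsilon_0$ arbitrarily close to $m$. This gives, w.h.p.,

$$\max_{n\le N}D_n\le(1+o(1))\frac{\gamma\log L}{2m}.$$

By (13), $|B_n|\le C_*\log L$. By (11), each update then changes $r$ and $\sigma^2$ by at most $C_*\eta\log^2L$.

Fix a small $\theta\le\theta_*$. By Lemma 3(c), $|\sigma^2-s^2|\le C\theta+o(1)$ until $r$ first exceeds $\theta$, and this remains true for $\log^2L$ further updates. Once $r$ has exceeded $\theta$, Lemma 3(b) keeps it above $\theta/2$. By (12), $D$ then falls by at least one per update whenever it exceeds $C_\theta\ell$, for a constant $C_\theta$. After those further updates, (14) therefore keeps $t=O(\ell)=o(\log L)$. Since $\theta$ is arbitrary,

$$t^*\le(1+o(1))\frac{\gamma\log L}{2ms}.$$

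For the lower bound, consider the first $L/\log^4L$ updates. During them, $\rho=O(\log^{-2}L)$ and $\sigma=s+o(1)$, so $N$ is not reached. Also $B\le C\ell$ by (15), and (20) reads $\Delta B\le\gamma(m+g_n)+o(1)$.

Fix $\zeta\in(0,1)$ and divide these updates into blocks of length $j=\lfloor(1-\zeta)\log L/(2m^2)\rfloor$. A block has $\sum g_n\le-2mj$ with probability

$$\Phi(-2m\sqrt j)=L^{-1+\zeta+o(1)}.$$

There are $L^{1-o(1)}$ independent blocks, so w.h.p. one of them has this property. At its end, $D\ge(1-o(1))\gamma mj$. Letting $\zeta\to0$ shows that $t^*/\log L\to\gamma/(2ms)$ in probability, and (5) completes the proof. ∎

**Proof of Theorem 1(ii).** By Lemma 3(b), for $n_1+j\le N$,

$$r_{n_1+j}\ge\vartheta_j:=k_*\min\{(M+j)/M^2,\,1\}.$$

Start at $n_1$. Stop when this bound or regularity fails, when $D>L^{1/3}$, or when $j\ge\bar n/2$. By (17), the mean increase of $D^6$ at step $j$ is at most

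$$-k\vartheta_jD^6+C_*(1+D^4)\le C_*\vartheta_j^{-2}.$$

These bounds sum to at most $C_*(M^3+\bar n)=O(M^3)$. Adding the remaining part of the sum to $D^6$ gives a nonnegative supermartingale. Together with (19), this yields $t^*=O_P(\sqrt M)$.

Conversely, suppose that $D_n\le\theta\sqrt M$ for all $n\le n_1$, where $\theta\le1$. Summing (20) and using (18) gives

$$\max_{n\le n_1}\Big(-\gamma\sum_{j<n}g_j\Big)\le(C_*A^2\theta+o(1))\sqrt M.$$

By Donsker's theorem, the limiting probability of this event tends to zero as $\theta\to0$ with $A$ fixed. Thus $t^*/\sqrt M$ is also bounded away from zero in probability, and (5) completes the proof. ∎

**Proof of Theorem 1(iii).** We first examine (3). At $h=0$ we have $\dot h=|m|>0$, so $h>0$ for $\tau>0$. Since $\dot q\ge1-c^2/4$, both $q$ and $\varepsilon$ are bounded below on bounded time intervals. The derivative of $\operatorname{artanh}h$ is $-\varepsilon$, so $h$ stays away from $1$ on such intervals. Moreover,

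$$\frac{d}{d\tau}\frac q{\sqrt{1-h^2}}=\frac{1+(m-c)\varepsilon}{\sqrt{1-h^2}},$$

and the right side is at most linear in $q$. The solution therefore exists for all $\tau\ge0$.

If $|c|<2$, then $\dot q\ge1-c^2/4>0$. If $c\ge0$, then

$$q(\tau)=q_0+\tau+\int_0^\tau\varepsilon^2+c\operatorname{artanh}h(\tau)\ge q_0+\tau.$$

Hence $q\to\infty$ whenever $c>-2$. In that case $h\to0$, because $\operatorname{artanh}h$ decreases at rate at least $|m|$ whenever $qh\ge2|m|$.

We next show that the unit follows (3). Set

$$h_n=-\frac{B_n}{\sigma_0M},\qquad q_n=\frac{Mr_n}{\sigma_0},\qquad \Delta\tau=\frac{\eta M}{\sigma_0}.$$

Fix $\tau_1$, and choose $K$ so that $|q|\le K-1$ and $h\le1-2/K$ on $[0,\tau_1]$. Constants in this approximation may depend on $K$ and $\tau_1$. Stop at $n_1=\lfloor\tau_1/\Delta\tau\rfloor=O(M)$, or earlier if

$$|q_n|>K,\qquad h_n>1-1/K,\qquad B_n>\ell^2,\qquad\text{or}\qquad |b_n|+|\sigma_n-\sigma_0|>L^{-1/3}.$$

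Before stopping, $|\rho|t^+\le C$, $|e|+y\le C\ell^2$ and $\|\mathbf x\|^2\le CL$. By (8), $|b_n|+|\sigma_n-\sigma_0|\le C\ell^4/M$. By (9) and (10),

$$\gamma_n=\gamma\big(1-(h_n^+)^2\big)+O(L^{-1/3})\in[k,1].$$

Then (6) gives $B_{new}^+\le(1-k)B^++C\ell$, so $B\le C\ell$. The last two stopping conditions therefore never occur.

The unit quickly leaves the region in which $y$ is not negligible. If $h_n\le|m|/(4K)$, then $e\le d\le m/2+\nu$, and so $\Delta B\le-k+\bar\gamma_n\nu$. The stopped martingale $\sum\bar\gamma_n\nu_n$ has variance $O(M)$, so w.h.p. it stays within $L^{1/3}$ of zero. Summing from the last visit above the level $|m|/(4K)$, or from $n=0$ if there is none, gives

$$-B_n\ge k\min\{n,M\}-3L^{1/3}.$$

For $n\ge L^{2/5}$ we thus have $t\ge kL^{2/5}$. A good update has $Z-t\le\ell^2/t$, so

$$y=O(L^{-1/3}),\qquad e=\varepsilon_n+\nu+O(L^{-1/3}),\qquad \varepsilon_n=m+q_nh_n.$$

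Substituting in (8),

$$\Delta h=-\Delta\tau\big[(1-h_n^2)(\varepsilon_n+\nu)+o(1)\big],\qquad \Delta q=\Delta\tau\big[(\varepsilon_n+\nu)(\varepsilon_n+\nu-c)+o(1)\big].$$

Since $E\{\nu\}=0$ and $E\{\nu^2\}=1-o(1)$, this is an Euler scheme for (3) with a martingale error of total variance $O(\Delta\tau)$. The first $L^{2/5}$ updates move $(h_n,q_n)$ by $o(1)$. By the inequalities of Doob and Gronwall, $(h_n,q_n)$ differs from the solution at time $n\Delta\tau$ by an amount that tends to zero uniformly in probability. So w.h.p. there is no early stop, and

$$\max_{n\le n_1}t_n/M\to\max_{\tau\le\tau_1}h(\tau).$$

Throughout, $\rho=O(1/M)$, so $N>n_1$. Letting $\tau_1\to\infty$ and using (5) proves the lower bound for every $c$.

Now let $c>-2$. Given a small $\zeta>0$, choose $\tau_1$ so large that $q(\tau_1)>0$ and $sh(\tau_1)+1/(sq(\tau_1))<\zeta$. Lemma 3 applies from state $n_1$ with $Q\le\zeta M$, and its constants do not depend on $\tau_1$. With probability at least $1-C\zeta^2-o(1)$, all later states up to $N$ have $t\le C_*\zeta M$. Letting $\zeta\to0$ gives $t^*/M\to H$ and $N=O_P(L)$. Equation (5) completes the proof. ∎

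**Proof of Theorem 2.** (i) Given $d>0$, the variable $v$ is standard normal conditioned on $v>-m$, and the rest of $\mathbf z$ is unaffected. Under this conditional law,

$$E\{e^2\}=\|\mathbf w-r\mathbf a\|^2+(1-r)^2\operatorname{Var}v+\big(m-B+(1-r)E\{v\}\big)^2\ge kJ.$$

Also $E\{e^4\}\le CJ^2$, and $\eta(1+\|\mathbf x\|^2)\to\kappa+\gamma<2$ in mean square. The formula for $\Delta V$ in (8) still holds. By the Cauchy–Schwarz inequality, each iteration before $T$ lowers $V$ by at least $k\eta\delta\Phi(m)$ on average. Since $V\ge0$, we obtain $E\{T\}=O(L)$.

(ii) Centering amounts to setting $\boldsymbol\mu=\mathbf 0$ and $c=m$, so that $B=b$. Stop at $N$ or $\bar n$, or earlier if $V>V_0$, $r<-L^{-1/4}$, or $\sigma<\sigma_1$, where $\sigma_1$ is a small constant. Before stopping, $t$ is bounded, good updates do not increase $V$, and (11) and Lemma 1(a) hold with the same proofs. The expected stopping index is therefore $O(L)$.

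While $\sigma\ge s/2$, (6) gives $e^2+y^2\le C\xi^2$. By (11), $\sigma\ge s/2$ during the first $kL$ updates, with $k$ independent of $\sigma_1$. Next,

$$E\{\Delta r\}=\eta\big(E\{v(v+m)\}-r\big).$$

If $m\ge0$, the expectation on the right is at least $1/4$, as in Lemma 1(b). If $m<0$, then $\Phi(m)\ge1/4$ gives $|m|<0.7$. The expectation is then at least $E\{v^2\}-0.7E\{v^2\}^{1/2}$, which is bounded away from zero because $E\{v^2\}>1/2$.

The martingale part of $r$ has variance $O(\eta)$, and its increments are $o(1)$ on $\mathcal G$. The argument for Lemma 3(b) gives, w.h.p.,

$$r_n\ge k\min\{\eta n,1\}-L^{-1/3},$$

again with $k$ independent of $\sigma_1$. Since $\sigma\ge r$, a small enough $\sigma_1$ ensures that w.h.p. the process stops at $N$. Thus $N=O_P(L)$ and $\Pr[y>0]$ stays bounded below, which gives $T=O_P(L)$. ∎

## 4. Conclusions

We have found the convergence time of a single ReLU trained on a linear target with high-dimensional, uncentered Gaussian inputs. The mean of $y$ moves much faster than the direction of the weights, so the unit can fall almost silent before it has learned anything about the target. Under A1–A3, with $c>-2$ when $m<0$, it recovers after $O_P(L)$ updates, and nearly all of the training time is spent waiting for them. The wait changes from quasi-polynomial to exponential at $\Pr[d>0]=1/2$, a transition that the target-gated model does not show.

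Three cases remain open: the limit law at $\Pr[d>0]=1/2$, the upper bound when $m<0$ and $c\le-2$, and centered inputs with $\Pr[d>0]<1/4$. The results are asymptotic in $L$ and do not cover rectified targets, momentum or batch normalization.
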